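# Shortest Sequences of Newton Steps for the Least 2-Norm Solution of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior dual least 2-norm algorithm takes one Newton step for each choice of an exterior penalty parameter, a barrier parameter and a stepsize. We determine how many steps the best choices need. For every linear program with $n$ variables and a nonempty bounded dual feasible region, and for almost every starting point, $n+2$ steps with unrestricted stepsizes reach the least 2-norm solution to any prescribed accuracy. Order $n$ steps can be necessary. If the steps must stay within a fixed factor of the two-parameter surface of penalty minimizers, then $2^{\Omega(n)}$ steps can be necessary, whatever the schedule.

The upper bound carries over to the Newton barrier method and to Karmarkar's algorithm. On a polytope of dimension $k$, from almost every interior point, $k+1$ steps suffice for any accuracy. For Karmarkar's algorithm $k$ steps can be necessary. The short schedules depend on the solution. Like diameter bounds for the simplex method, they are existence results and not new algorithms.

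## 1 Introduction

Let $A$ be an $m\times n$ matrix and suppose that the linear program

$$\min_x\ c^tx\quad s.t.\quad Ax=b,\ x\ge 0 \tag{1}$$

is solvable. By [Mangasarian & Meyer, 1979, Mangasarian, 1984], there is an $\bar\epsilon>0$ such that, for every $\epsilon\in(0,\bar\epsilon]$, the least 2-norm solution $\bar x$ of (1) is the unique solution of

$$\min_x\ c^tx+\frac\epsilon2\|x\|^2\quad s.t.\quad Ax=b,\ x\ge0. \tag{2}$$

The dual of (2) has only nonnegativity constraints. Replacing them by a logarithmic penalty gives

$$F(u,v):=\frac12\|A^tu+v-c\|^2-\epsilon b^tu-\gamma\sum_{j=1}^n\log v_j. \tag{3}$$

The interior dual least 2-norm (IDLN) algorithm of [Setiono, 1990] takes one Newton step on $F$ and then changes $\epsilon$ and $\gamma$. Its analysis, like that of [Tseng, 1990], concerns short steps near the minimizers of $F$. Its implementation reduces both parameters rapidly and steps most of the way to the boundary. It needed between 27 and 103 iterations on the test problems. We ask how few iterations can be achieved by choosing the parameters and stepsizes as well as possible.

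For the simplex method, the corresponding question is that of the shortest monotone edge path, which is closely tied to the diameter of polyhedra [Kalai & Kleitman, 1992]. For interior methods it has been studied under the condition that the steps stay in a neighborhood of a central path. Exponentially many steps can then be necessary, both for the logarithmic barrier [Allamigeon et al, 2018] and for other self-concordant barriers [Allamigeon, Gaubert & Vandame, 2022, Zong et al, 2022]. The upper bounds of [Vavasis & Ye, 1996] and [Allamigeon et al, 2022] use modified directions, and depend on a condition number or on the shape of the path. The strongly polynomial algorithm reported in [OpenAI, 2026] settles the arithmetic complexity of linear programming. Our question is a different one, since the search directions are fixed.

IDLN has two ways to escape these lower bounds. It has a second parameter, as do modern regularized methods [Pougkakiotis & Gondzio, 2019]. It is also defined at every $v>0$, so it need not stay near any path. We show that the first freedom does not remove the exponential worst case, while the second reduces it to a linear one. For programs with a nonempty bounded dual feasible region we prove the following.

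1. From almost every starting point, $n+2$ steps suffice to approximate $\bar x$ to any accuracy. Far enough out on almost every ray, $n+1$ steps suffice. In that case $\gamma$ decreases, and the stepsizes exceed 1 by as little as we please (Theorem 9).
2. Suppose that the dual region has a point with $v>0$ and that only a nearly optimal primal-dual pair is wanted. Then $m+2$ steps with stepsizes at most 1 suffice, from far enough out on almost every ray (Theorem 10).
3. There are programs on which $(n-4)/12$ steps are necessary for high accuracy, from almost every starting point (Theorem 12).
4. There are programs on which every method that stays near the minimizers of (3) needs $2^{(n-10)/3}$ steps, however $\epsilon$ and $\gamma$ are varied (Theorem 14).

The same mechanism gives the bound $k+1$ on polytopes of dimension $k$ for the Newton barrier method [Gill et al, 1986] and for the algorithm of [Karmarkar, 1984]. The starting point is again almost arbitrary, and no nondegeneracy is assumed. We know of no earlier bound for these unmodified directions that is polynomial in the dimension and independent of the data and the accuracy.

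The behavior of interior directions near a face, on which our upper bounds rest, was studied by [Megiddo & Shub, 1989]. We use it to store one freely chosen number in each step. The polytope in Section 4 is a variant of the one in [Allamigeon et al, 2018]. The collapse of the two-parameter surface onto its central path is the new part of that argument.

The paper is organized as follows. Section 2 states the algorithm and Section 3 proves the upper bounds. Section 4 gives the lower bounds. Section 5 treats the two feasible methods, and Section 6 is a summary.

## 2 The IDLN Algorithm with a Free Schedule

All data are real and all arithmetic is exact. We write $e$ for a vector of ones and $V$ for $diag(v)$, and similarly for other vectors. The dual of (1) is

$$\max_{u,v}\ b^tu\quad s.t.\quad A^tu+v=c,\ v\ge0. \tag{4}$$

In Sections 2–4 we work under the hypothesis used in [Setiono, 1990].

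**Assumption 1** *The feasible region of (4) is nonempty and bounded.*

Then (1) is solvable and $A$ has full row rank. Put

$$P:=I-A^t(AA^t)^{-1}A,\qquad q:=\epsilon A^t(AA^t)^{-1}b-Pc,\qquad f(v):=\tfrac12v^tPv+q^tv.$$

The equation $A(A^tu+v-c)=\epsilon b$ is equivalent to $A^tu+v-c=Pv+q$. Hence minimizing (3) over $u$ leaves $f(v)-\gamma\sum\log v_j$, up to a constant.

**Lemma 2** *Under Assumption 1 the following hold.*

1. *$v^tPv>0$ for every nonzero $v\ge0$.*
2. *For $\epsilon,\gamma>0$ the function $F$ has a unique minimizer. Its part $v=v(\epsilon,\gamma)>0$ and the vector $x=x(\epsilon,\gamma):=(Pv+q)/\epsilon$ satisfy*
$$Ax=b,\qquad v=c+\epsilon x-A^tu,\qquad \epsilon x_jv_j=\gamma\quad\forall j. \tag{5}$$
3. *For fixed $\epsilon$, the points $v(\epsilon,\gamma)$ with $\gamma\le1$ form a bounded set. If $\epsilon\le\bar\epsilon$, then $\|x(\epsilon,\gamma)-\bar x\|\le\sqrt{n\gamma}/\epsilon$.*

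**Proof**
If $v\ge0$ and $Pv=0$, then $v=-A^tu$ for some $u$, and $(u,v)$ is a recession direction of (4). So $v=0$.

It follows that $v^tPv\ge\omega\|v\|^2$ on the nonnegative orthant, for some $\omega>0$. Thus $f(v)-\gamma\sum\log v_j$ is coercive and strictly convex, and (5) is its optimality condition. Boundedness follows from $v^t(Pv+q)=n\gamma$.

Finally, let $v^*=c+\epsilon\bar x-A^tu^*\ge0$ be a multiplier vector of (2), so that $\bar x^tv^*=0$. Then
$$\epsilon\|x-\bar x\|^2=(x-\bar x)^t(v-v^*)\le x^tv=n\gamma/\epsilon.\qquad\square$$

**Algorithm IDLN (free schedule)**

- Initialization

  Choose $u^0$ and $v^0>0$.

- Iteration $i=0,1,\ldots$

  1. Choose $\epsilon_i,\gamma_i>0$. Let $(\bar u,\bar v)$ be the result of a full Newton step on $F$ from $(u^i,v^i)$.
  2. Set $u^{i+1}:=\bar u$ and $x^{i+1}:=(A^t\bar u+\bar v-c)/\epsilon_i$.
  3. Choose $\lambda_i>0$ such that $v^{i+1}:=v^i+\lambda_i(\bar v-v^i)>0$.

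The sequence $(\epsilon_i,\gamma_i,\lambda_i)$ is called a *schedule*.

**Lemma 3** *The Newton step from $(u,v)$ does not depend on $u$. It satisfies $\bar v=v+Vd$ and*
$$\epsilon x=P\bar v+q=\gamma V^{-1}(e-d), \tag{6}$$
*where*
$$d=d(v;\gamma,q):=(\gamma I+VPV)^{-1}\big(\gamma e-V(Pv+q)\big). \tag{7}$$
*For $\gamma>0$, formula (7) is a smooth rational function of $(v,q)$ on all of $\mathbb R^{2n}$. Moreover,*
$$d_j=1\ \text{ if }v_j=0,\qquad d(Ky;K^2\gamma,q)=d(y;\gamma,q/K)\ \text{ for }K>0. \tag{8}$$

**Proof**
Write $\bar w=A^t\bar u+\bar v-c$. The Newton equations are $A\bar w=\epsilon b$ and $\bar w=\gamma V^{-1}e-\gamma V^{-2}(\bar v-v)$. These give (6), and multiplying (6) by $V$ gives (7). The matrix in (7) is positive definite for every $v$. Both parts of (8) follow by inspection. □

**Remark 4** *The implementation in [Setiono, 1990] takes 0.98 times the smaller of 1 and the stepsize to the boundary. That rule cannot reduce a component of $v$ by more than a factor of 50 in one step. Our upper bounds need the freedom to go closer to the boundary.*

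To exclude ties in the ratio test, we use generic points.

**Definition 5** *Let $\mathbb K\subset\mathbb R$ be a countable field and let $H$ be an affine space defined over $\mathbb K$. A point of $H$ is* generic *if every polynomial over $\mathbb K$ that vanishes at the point vanishes on all of $H$.*

There are only countably many such polynomials, so almost every point of $H$ is generic. Unless stated otherwise, $\mathbb K$ is generated by the data of the linear program.

**Lemma 6** *Let $\varphi:H\to H'$ be a rational map between affine spaces, all defined over $\mathbb K$. Suppose that the closure of its image has nonempty interior in $H'$. Then $\varphi$ takes generic points to generic points.*

**Proof**
Denominators that are not identically zero do not vanish at a generic point $y$. Suppose that a polynomial $p$ over $\mathbb K$ vanishes at $\varphi(y)$. Then $p\circ\varphi$ is identically zero. So $p$ vanishes on an open subset of $H'$, and hence on $H'$. □

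## 3 Convergence in a Linear Number of Steps

The idea of the proof is as follows. Far from the origin, $q$ is negligible. We run the algorithm with $q=0$ and step exactly to the boundary each time. Each step annihilates one component of $v$, and by (8) that component stays zero. After $n$ steps we are at the origin. We then show that this point depends on the $n$ stepsizes through a nonsingular Jacobian. A small change of the stepsizes therefore leads to any prescribed point near the origin, and after rescaling such points include $v(\epsilon,\gamma)$.

We first analyze one step.

**Lemma 7** *Let $\tau>0$. Let $y\ge0$ have nonempty support $R$, with $y_R$ generic in $\mathbb R^R$. For a sufficiently small rational $\hat\gamma>0$, put $d=d(y;\hat\gamma,0)$ and let $i$ minimize $d_i$. Then $d_i<0$, and*
$$\lambda:=-1/d_i,\qquad y^+:=y+\lambda Yd$$
*have the following properties.*

1. *$\lambda<1+\tau$ and $(y^+)^tPy^+<y^tPy$.*
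2. *$y^+\ge0$ has support $R^+:=R\setminus\{i\}$, and $y^+_{R^+}$ is generic.*
3. *If $P_{RR}$ is singular, then $\lambda<1$ and $\dim\ker P_{R^+R^+}=\dim\ker P_{RR}-1$.*

**Proof**

1. By (7), $d=-e+2z$, where $z=\hat\gamma(\hat\gamma I+YPY)^{-1}e$. As $\hat\gamma\to0$, the vector $z$ tends to the orthogonal projection $z^0$ of $e$ onto $\ker(YPY)$. We have $z^0_j=1$ for $j\notin R$, and $PYz^0=0$. By Lemma 2, either $z^0_R=0$ or $z^0_R$ has a negative entry. Therefore
$$\lambda\to\lambda^0:=\frac1{1-2\min_jz_j^0}\in(0,1],\qquad Py^+\to(1-\lambda^0)Py.$$
Since $y^tPy=\|Py\|^2>0$, the assertion follows.

2. By the choice of $\lambda$ we have $y^+\ge0$ and $y_i^+=0$. For $j\in R^+$,
$$y_j^+=\varphi_j(y_R):=y_j\big(1-d_j(y)/d_i(y)\big).$$
With $i$ and $\hat\gamma$ fixed, $\varphi$ is a rational map over $\mathbb K$. Consider the point whose $i$-th component is $s$ and whose other components vanish. There $d_j=1$ for $j\ne i$, and
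$$d_i=\frac{\hat\gamma-P_{ii}s^2}{\hat\gamma+P_{ii}s^2}.$$
This is negative for large $s$, because $P_{ii}>0$. At such a point the Jacobian of $\varphi$ with respect to $y_{R^+}$ is $(1-1/d_i)I$, which is nonsingular. So the image of $\varphi$ contains an open set. By Lemma 6, $y^+_{R^+}$ is generic. In particular none of its entries is zero.

3. Take a nonzero $h\in\ker P_{RR}$ with entries in $\mathbb K$. If $z^0_R=0$, then $\sum_{j\in R}h_j/y_j=0$, contrary to genericity. Hence $\min_jz^0_j<0$ and $\lambda^0<1$. For small $\hat\gamma$ the minimizing index has $z^0_i<0$. Thus $(Yz^0)_R\in\ker P_{RR}$ has a nonzero $i$-th entry. Since $P$ is positive semidefinite, $\ker P_{R^+R^+}$ is identified with the subspace of $\ker P_{RR}$ on which that entry vanishes. □

The next lemma shows that the stepsizes give exact control of the iterate.

**Lemma 8** *Let $y^0>0$ be generic, let $\tau>0$, and let $k\in\{m,n\}$. There are numbers $\hat\gamma_0>\dots>\hat\gamma_{k-1}>0$, a set $J$ of $k$ indices and an $\eta>0$ with the following property. Suppose that $K>0$, that $t\in\mathbb R^J$ is positive, and that*
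$$\|v^0/K-y^0\|,\quad\|q\|/K,\quad\|t\|/K\ \le\ \eta. \tag{9}$$
*Keep $\epsilon$ fixed and use $\gamma_l=K^2\hat\gamma_l$. Then there are stepsizes $\lambda_l\in(0,1+\tau)$ such that*
$$v^1,\ldots,v^k>0,\qquad f(v^0)>\dots>f(v^k),\qquad v^k_J=t.$$

*If $k=m$ and $R$ is the complement of $J$, then in addition all $\lambda_l<1$ and $P_{RR}$ is positive definite. Also $v^m_R/K$ tends to a positive vector as the three quantities in (9) tend to zero.*

**Proof**
Apply Lemma 7 a total of $k$ times, starting at $y^0$, with decreasing values $\hat\gamma_l$. This gives stepsizes $\lambda_l^*$ and distinct indices $i_l$. Let $J=\{i_0,\ldots,i_{k-1}\}$.

For $(\lambda,y,p)$ near the base point $(\lambda^*,y^0,0)$, define
$$w^0:=y,\qquad \pi_{lj}:=1+\lambda_l\,d_j(w^l;\hat\gamma_l,p),\qquad w_j^{l+1}:=\pi_{lj}w_j^l.$$
These functions are smooth, and
$$w_j^k=y_j\prod_{l<k}\pi_{lj}. \tag{10}$$

At the base point $\pi_{l,i_l}=0$, and every other factor $\pi_{lj}$ is positive. For $j$ in the support of $w^l$ this is part 2 of Lemma 7. For the other $j$, the factor is $1+\lambda^*_l$ by (8).

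Consequently, at the base point, the gradient of $w^k_{i_l}$ with respect to $\lambda$ is a positive multiple of the gradient of $\pi_{l,i_l}$. The function $\pi_{l,i_l}$ does not depend on $\lambda_{l'}$ for $l'>l$, and its derivative with respect to $\lambda_l$ is $-1/\lambda_l^*$. So $\partial w_J^k/\partial\lambda$ is triangular and nonsingular.

By the implicit function theorem, the equation $w^k_J=t/K$ has a solution $\lambda$ whenever $(y,p,t/K)$ is near $(y^0,0,0)$. This solution tends to $\lambda^*$ as $(y,p,t/K)$ tends to that point. The factors that are positive at the base point remain positive. Since $t>0$, equation (10) forces the remaining factors $\pi_{l,i_l}$ to be positive too. Hence every $w^l$ is positive.

Take $y=v^0/K$ and $p=q/K$. By (8), the points $v^l=Kw^l$ are IDLN iterates. The strict inequalities in Lemma 7 persist for small $\eta$. Together with $f(Kw)=K^2(\frac12w^tPw+p^tw)$, they give the bounds on $\lambda_l$ and the decrease of $f$.

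Finally, $\dim\ker P=m$. So part 3 of Lemma 7 applies in each of the first $m$ steps, and gives the assertions for $k=m$. □

We can now prove the main result on IDLN.

**Theorem 9** *Let Assumption 1 hold. Let $0<\epsilon\le\bar\epsilon$ and $\tau>0$, and let $y>0$ be generic. There is a $K_0$ such that the following hold for every $\delta>0$.*

1. *From $v^0=Ky$ with any $K\ge K_0$, there is a schedule of $n+1$ steps such that $x^{n+1}$ is feasible for (1) and*
$$\|x^{n+1}-\bar x\|\le\delta.$$
*It has $\epsilon_i=\epsilon$, strictly decreasing $\gamma_i$, stepsizes $\lambda_i<1+\tau$, and $f(v^0)>\dots>f(v^n)$.*
2. *From $v^0=y$, the same accuracy is reached in $n+2$ steps, of which only the first may have a stepsize of $1+\tau$ or more.*

**Proof**
Use Lemma 8 with $k=n$ and $y^0=y$. By Lemma 2 we can choose $K_0>1$ so that $K_0^2\hat\gamma_{n-1}>1$, $\|q\|\le\eta K_0$, and $\|v(\epsilon,\gamma)\|\le\eta K_0$ for all $\gamma\le1$.

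Given $\delta$, put $\gamma_n=\min\{1,\epsilon^2\delta^2/n\}$. Lemma 8 gives $n$ steps that end exactly at $v^n=v(\epsilon,\gamma_n)$. The next Newton step has $d=0$ and returns $x^{n+1}=x(\epsilon,\gamma_n)$. Part 1 now follows from Lemma 2.

For part 2, note that $d(y;\gamma,q)\to e$ as $\gamma\to\infty$. A step with a large $\gamma$ and stepsize $K_0-1$ therefore reaches a positive point $v$ with $\|v/K_0-y\|\le\eta$. Lemma 8 applies from that point. □

For the linear program itself, damped steps are enough, and their number depends only on $m$.

**Theorem 10** *Let Assumption 1 hold and suppose that (4) has a feasible point with $v>0$. Let $y>0$ be generic and let $\delta>0$. For all sufficiently large $K$ there is a schedule of $m+2$ steps from $v^0=Ky$, with constant $\epsilon_i$, strictly decreasing $\gamma_i$ and all $\lambda_i\le1$, whose final $x$ and $u$ satisfy*
$$Ax=b,\qquad x>0,\qquad A^tu<c,\qquad c^tx-b^tu<\delta.$$

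**Proof**
Fix $0<\mu<\delta/n$. Let $(u^*,s)$ maximize $b^tu+\mu\sum\log v_j$ on the feasible region of (4). Then $x^*:=\mu S^{-1}e$ satisfies $Ax^*=b$ and $c^tx^*-b^tu^*=n\mu$.

Set $\epsilon=1/K$ and let $K\to\infty$, so that $q\to-Pc$. Lemma 8 with $k=m$ gives an iterate $v=v^m$ with $v_J=s_J/2$ and with $v_R$ of exact order $K$.

Next take $\gamma=\sqrt K$. By (6), the vector $\bar v$ solves
$$\begin{aligned}(v_j^2/\gamma)(P\bar v+q)_j+\bar v_j&=2v_j,&&j\in J,\\ (P\bar v+q)_j+(\gamma/v_j^2)\bar v_j&=2\gamma/v_j,&&j\in R.\end{aligned}$$
The limiting system is $\bar v_J=s_J$ and $(P(\bar v-c))_R=0$. It is nonsingular because $P_{RR}$ is positive definite, and $s$ solves it. So the full step is admissible for large $K$, and $v^{m+1}\to s$.

In the last step take $\gamma=\epsilon\mu$. With $v=v^{m+1}$, the Newton equations become
$$(\epsilon I+V^2/\mu)x-A^tu=2v-c,\qquad Ax=b.$$
At $\epsilon=0$ and $v=s$ this system is nonsingular, with solution $(x^*,u^*)$. Hence $(x,u)\to(x^*,u^*)$ and $\bar v\to s$. This proves the theorem. □

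**Remark 11** *The numbers $\hat\gamma_l$ and $\lambda^*_l$ can be chosen from $A$, $y$ and $\tau$ alone. The solution enters through corrections of order $1/K$ to the stepsizes. We give no way of finding these corrections without solving the problem. In Theorem 9 the threshold for $K$ is independent of $\delta$. In Theorem 10 it may depend on $\delta$.*

## 4 Lower Bounds

We first show that the order of the bounds in Section 3 cannot be improved.

**Theorem 12** *For every $k\ge1$ there is a linear program with $m=2k$ and $n=4k$ that satisfies Assumption 1 and has the following property. For almost every $v^0>0$ and every $1\le N<(n-4)/12$, there is a $\delta>0$ such that no schedule gives $\|x^N-\bar x\|\le\delta$.*

**Proof**
Minimize $e^tx$ subject to $x\ge0$ and
$$x_{2j-1}-x_{2j}=b_j,\qquad j=1,\ldots,2k.$$
Choose the $b_j$ algebraically independent over $\mathbb Q$, with $k$ of them positive and $k$ negative. The dual region is a box, and $\bar x_{2j-1}=\max\{b_j,0\}$. For almost every $v^0$, all the entries of the triples $\zeta_j:=(b_j,v^0_{2j-1},v^0_{2j})$ are algebraically independent.

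The Newton equations split into $2k$ blocks. For a schedule $\theta\in\mathbb R^{3N}$, Cramer's rule in (6) and (7) gives
$$x^N_{2j-1}=G(\zeta_j;\theta)/H(\zeta_j;\theta).$$
Here $G$ and $H$ are polynomials over $\mathbb Q$ that do not depend on $j$, and the denominator is nonzero for every admissible schedule.

Suppose that $x^N\to\bar x$ along a sequence of schedules. Regard $(G,H)$ as a pair of polynomials in $\zeta$, and scale its coefficient vector to unit length. A subsequence converges to a pair $(G^*,H^*)\ne(0,0)$.

The scaled coefficients are polynomials over $\mathbb Q$ in $3N+1$ parameters, namely $\theta$ and the scale factor. So any $3N+2$ of them satisfy a nonzero polynomial identity over $\mathbb Q$, and the identity persists in the limit. Thus the coefficients of $G^*$ and $H^*$ generate a field of transcendence degree at most $3N+1$.

Let $\beta$ denote the first entry of $\zeta$. The polynomial $G^*-\beta H^*$ vanishes at the $k$ triples with $b_j>0$, and $G^*$ vanishes at the other $k$ triples. At least one of these two polynomials is nonzero. Each of the $k$ triples at which it vanishes adds at most 2 to the transcendence degree. Hence
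$$3k\le3N+1+2k,$$
that is, $N\ge(n-4)/12$. □

We turn to methods that follow the minimizers of $F$. For $\rho\ge1$, say that $v$ is *$\rho$-close to $(\epsilon,\gamma)$* if
$$\rho^{-1}\le v_j/v_j(\epsilon,\gamma)\le\rho\qquad\forall j.$$
Let $\mathcal N(\rho)$ be the set of points that are $\rho$-close to some pair $\epsilon,\gamma>0$. As in [Allamigeon et al, 2018], we count the segments of a polygonal line contained in the neighborhood. The directions are arbitrary, and the parameters need not vary monotonically or continuously.

Fix $r\ge1$ and $\rho\ge1$, and put $\nu=3r+6$. Choose an integer $T$ with
$$T>\Gamma:=2^{r+1}(r+3)\nu^2\rho^4,$$
and set
$$T_l:=T^{2^{r-1-l}},\qquad\eta:=\frac{T^{-2^r}}{\rho^2\nu(2\nu+1)}.$$
Consider the polytope defined by the $\nu$ inequalities
$$\begin{gathered}\alpha_0\ge0,\quad\beta_0\ge0,\quad\alpha_r\ge0,\quad\beta_r\ge0,\quad\alpha_0\le T,\quad\beta_0\le1,\\ \alpha_{l+1}\le T_l\alpha_l,\quad\alpha_{l+1}\le T_l\beta_l,\quad\beta_{l+1}\le\alpha_l+\beta_l\qquad(0\le l<r).\end{gathered} \tag{11}$$
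It is bounded and has an interior point. Move the origin to such a point. Write the slacks, in the order listed, as $c-A^tu$, where now $c>0$. Put $b=Ae_1$, with $e_1$ the first unit vector. Maximizing $b^tu$ then means minimizing $\alpha_0$.

Let $c_*=\min_jc_j$. Choose $\Theta>0$ with $\Theta^2c_*^2\ge2$ and $4/(\Theta^2c_*)\le\eta$. Our linear program is
$$\min_{x,x_0}\ c^tx\quad s.t.\quad Ax=b,\quad x_0-\Theta c^tx=0,\quad(x,x_0)\ge0. \tag{12}$$
It has $m=2r+3$ and $n=3r+7$.

Since (11) is bounded, $A$ has full row rank and there is an $h>0$ with $Ah=0$. Let $u_0$ be the multiplier of the added equation and put $\kappa:=1+\Theta u_0$. The dual constraints of (12) are $\kappa c-A^tu\ge0$ and $\kappa\le1$. Multiplication by $h$ shows that $\kappa\ge0$ and that the slacks are bounded. So (12) satisfies Assumption 1.

The variable $x_0$ makes the 2-norm nearly proportional to the objective. The next lemma shows that, as a result, the two parameters act as one.

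**Lemma 13** *For any $\epsilon,\gamma>0$, let $(x,x_0,u,u_0,v,v_0)$ be the solution of (5) for the program (12). Then $\kappa>0$. Put*
$$s:=v/\kappa,\qquad\xi:=\epsilon x/\kappa,\qquad\mu:=\gamma/(\epsilon\kappa).$$

1. *We have $s=c+\xi-A^t(u/\kappa)$, with $0<\xi_j\le\eta$ and $x_js_j=\mu$ for all $j$.*
2. *Every $s'=c+\xi-A^tu'$ satisfies*
$$\sum_{j=1}^\nu\frac{s'_j}{s_j}=\nu+\frac{s_1'-s_1}\mu. \tag{13}$$
3. *$1/\nu\le s_2\le2$.*
4. *Suppose that $s_1\ge2\eta$. Define*
$$\alpha_0^*=s_1,\quad\beta_0^*=1,\quad\alpha^*_{l+1}=T_l\min\{\alpha_l^*,\beta^*_l\},\quad\beta^*_{l+1}=\alpha_l^*+\beta_l^*.$$
*Then $s_3/s_4$ is within a factor $2\nu(r+3)$ of $\alpha_r^*/\beta_r^*$.*

**Proof**

1. Conditions (5) give $v=\kappa c+\epsilon x-A^tu$ and $v_0=\epsilon x_0-u_0$. Hence
$$\kappa=1+\Theta\epsilon x_0-\Theta v_0. \tag{14}$$
We have $x_j\le x_0/(\Theta c_j)$, and therefore $v_j=x_0v_0/x_j\ge\Theta v_0c_j$. Substituting both bounds in $h^tv=\kappa h^tc+\epsilon h^tx$ yields
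$$\kappa\ge\Theta v_0-\frac{\epsilon x_0}{\Theta c_*^2}.$$
Adding this to (14) gives $2\kappa\ge\Theta\epsilon x_0/2>0$. So $\xi_j\le4x_j/(\Theta x_0)\le4/(\Theta^2c_*)\le\eta$. The two identities follow from (5).

2. Since $Ax=Ae_1$, we have $x^t(s'-s)=s_1'-s_1$. Now substitute $x_j=\mu/s_j$. Note the consequence
$$s'\ge0,\ \ s_1'\le s_1\quad\Longrightarrow\quad s'\le\nu s. \tag{15}$$

3. The point $(\alpha,\beta)$ corresponding to $u/\kappa$ satisfies (11) with the $j$-th inequality relaxed by $\xi_j$, and $s$ is its slack vector. So $s_2\le1+2\eta\le2$. Replacing $\beta_0$ by $\max\{\beta_0,1\}$ preserves the relaxed inequalities and leaves $s_1$ unchanged. Then (15) gives $1\le\nu s_2$.

4. All the starred numbers are at least $\min\{s_1,1\}\ge\eta$. Induction on the relaxed inequalities gives $\alpha_l\le(l+2)\alpha_l^*$ and $\beta_l\le(l+2)\beta^*_l$. Hence
$$s_3\le(r+3)\alpha_r^*,\qquad s_4\le(r+3)\beta^*_r.$$
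On the other hand, $(\alpha^*,\beta^*)/2$ satisfies (11), because $s_1\le T+2\eta\le2T$. Its first relaxed slack is $s_1/2+\xi_1\le s_1$. By (15),
$$s_3\ge\alpha_r^*/(2\nu),\qquad s_4\ge\beta_r^*/(2\nu).\qquad\square$$

**Theorem 14** *Let $r\ge1$ and $\rho\ge1$, and consider the program (12), which has $n=3r+7$ variables. Let a polygonal line lie in $\mathcal N(\rho)$. Suppose that it starts at a point with $v_1\ge v_2$, and ends at a point that is $\rho$-close to a pair $(\epsilon,\gamma)$ for which $x(\epsilon,\gamma)$ has objective value within $\eta$ of the minimum. Then the line has at least $2^{r-1}$ segments.*

*For each $\epsilon$ and all sufficiently large $\gamma$, every point that is $\rho$-close to $(\epsilon,\gamma)$ satisfies the starting condition.*

**Proof**
Consider first the end of the line. Let $s^*$ be the slack vector of (11) at the point where $\beta_0=1$ and all other variables are zero. Then $s^*_1=0$ and $s_2^*=1$. The minimum in (12) is $c_1$, attained at $x=e_1$. In the notation of Lemma 13,
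$$\eta\ge c^tx-c_1=x^ts^*\ge x_2\ge\mu/2.$$
Equation (13) with $s'=s^*+\xi$ gives $s_1\le\eta+\nu\mu\le(2\nu+1)\eta$. Hence the final point of the line satisfies
$$v_1/v_2\le\rho^2\nu(2\nu+1)\eta=T^{-2^r}.$$

By continuity, the line passes in order through points at which
$$v_1/v_2=T^{-2i},\qquad i=0,1,\ldots,2^{r-1}.$$
At the $i$-th of these points, choose a pair $(\epsilon,\gamma)$ to which it is $\rho$-close. By Lemma 13, $s_1$ is within a factor $\nu\rho^2$ of $T^{-2i}$. In particular $s_1\ge2\eta$. The numbers $\ell_l:=\log_T(\alpha_l^*/\beta_l^*)$ satisfy
$$\big|\ell_{l+1}-\psi_l(\ell_l)\big|\le\log_T2,\qquad\text{where}\quad\psi_l(\ell):=2^{r-1-l}-|\ell|.$$

The composition $\psi_{r-1}\circ\dots\circ\psi_0$ sends $-2^r+2j$ to $(-1)^{j+1}$ for $0\le j\le2^r$. This follows by induction on $r$, because $\psi_0$ sends that number to $-2^{r-1}+2\min\{j,2^r-j\}$. Each $\psi_l$ has Lipschitz constant 1.

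Combining these estimates with part 4 of Lemma 13, we find that $v_3/v_4$ is within a factor
$$\nu\rho^2\cdot2^r\cdot2\nu(r+3)\cdot\rho^2=\Gamma$$
of $T^{\pm1}$, where the exponent alternates with $i$. Since $T>\Gamma$, the function $v_3-v_4$ changes sign at least $2^{r-1}$ times along the line. It is affine on each segment, so there are at least $2^{r-1}$ segments.

For the last assertion, fix $\epsilon$. We have
$$c^tx\le x^ts+b^tu/\kappa\le\nu\mu+c_1+\eta,$$
and $\kappa\le1+\Theta^2\epsilon\,c^tx$ by (14). Thus $\gamma=\epsilon\kappa\mu\to\infty$ forces $\mu\to\infty$. Once $\mu\ge T+\eta$, apply (13) to the point where $\alpha_0=T$ and all other variables are zero. This gives $s_1\ge T/(\nu+1)$, and hence $s_1/s_2\ge\rho^2$. □

**Remark 15** *For $\rho>1$, Theorems 9 and 14 apply to the same program and the same starting point. Indeed, the points that are $\rho$-close to a pair with large $\gamma$ fill a set with nonempty interior, and almost all of them are generic. From such a point, $n+2$ Newton steps suffice, while $2^{(n-10)/3}$ steps in arbitrary directions are needed inside $\mathcal N(\rho)$.*

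## 5 The Newton Barrier Method and Karmarkar's Algorithm

We now minimize $g^tz$ over
$$Q:=\{z\mid Bz=a,\ z\ge0\},$$
where $Q$ contains a positive point. Put $L=\ker B$. For positive $z\in Q$, let $\Pi(z)$ be the orthogonal projector onto $Z^{-1}L$. We study the steps
$$z^+=z+\lambda Zd(z)>0,\qquad d(z):=\Pi(z)(\mu e-Zg),\qquad\lambda>0. \tag{16}$$
For $\mu>0$, the vector $Zd(z)$ is $\mu$ times the Newton direction of $g^tz-\mu\sum\log z_j$. So (16) is the Newton barrier method. Karmarkar's algorithm will correspond to $\mu=0$ and $a=0$.

Let $G$ be a nonempty face of $Q$. Let $J$ index the coordinates that vanish on $G$, and let $R$ index the others. In the coordinates $R$, the face is again a set of the same form as $Q$, with direction space
$$L^G:=\{h_R\mid h\in L,\ h_J=0\}.$$
We write $d^G$ for its direction (16).

Fix a positive $t\in Q$, and let $y$ be in the relative interior of $G$. We say that a family of positive points $z=z(\sigma)\in Q$ *approaches $y$ along $t$* if
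$$z\to y\quad\text{and}\quad z_J/\sigma\to t_J\qquad\text{as }\sigma\downarrow0.$$
The following limit is of the kind studied in [Megiddo & Shub, 1989]. We give a proof that includes degenerate faces.

**Lemma 16** *Suppose that $z$ approaches $y$ along $t$. Then $d_J(z)\to\mu e$ and $d_R(z)\to d^G(y)$. If $y$ is a vertex, then*
$$Zd(z)=\sigma\mu(t-y)+o(\sigma). \tag{17}$$

**Proof**
Let $L_J$ be the projection of $L$ onto the coordinates $J$. Choose a basis of $L$ made of vectors with $h_J=0$, together with vectors whose $J$-parts form a basis of $L_J$. Multiply the latter vectors by $\sigma$, and then apply $Z^{-1}$ to all of them. The resulting vectors converge to a basis of
$$\big(diag(t_J)^{-1}L_J\big)\times\big(Y_R^{-1}L^G\big).$$
So $\Pi(z)$ converges to the projector onto this product. The first factor contains $e$, because $t-y\in L$ and $y_J=0$. This gives both limits.

At a vertex, the map $h\mapsto h_J$ is injective on $L$. The vector $Zd(z)-\sigma\mu(t-y)$ lies in $L$ and has $J$-part $o(\sigma)$. This gives (17). □

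Suppose that $d^G(y)$ has a negative entry. The *boundary step* from $y$ has stepsize $\lambda^*=-1/\min_jd_j^G(y)$, and ends at a point $y^+$ on the relative boundary of $G$. Call it *regular* if $y^+$ is in the relative interior of a facet $G^+$ of $G$.

**Lemma 17** *Suppose that $z$ approaches $y$ along $t$, and that the boundary step from $y$ is regular. Then there are stepsizes for which $z^+$ approaches $y^+$ along $t$, with the parameter $\sigma^+=(1+\lambda^*\mu)\sigma$.*

**Proof**
Let $J^+$ index the coordinates that vanish on $G^+$, and choose $i\in J^+\setminus J$. Determine $\lambda$ by $z_i^+=\sigma^+t_i$. By Lemma 16 we have $\lambda\to\lambda^*$, $z^+\to y^+$ and $z_J^+/\sigma^+\to t_J$.

Within the affine hull of $Q$, the affine hull of $G^+$ is given by $z_J=0$ and $z_i=0$. So, on the affine hull of $Q$, every coordinate in $J^+$ is a fixed linear combination of the coordinates in $J\cup\{i\}$. The same combination holds at $z^+$ and at $t$. Hence $z_j^+/\sigma^+\to t_j$ for all $j\in J^+$. In particular $z^+>0$ for small $\sigma$. □

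We use one criterion for regularity in both theorems below. Write $\Delta=Yd^G(y)$. Suppose that the boundary step annihilates coordinate $i$. Then
$$y^+=\varphi(y):=y-(y_i/\Delta_i)\Delta. \tag{18}$$
For rational $\mu$, this is a rational map over $\mathbb K$ from $\mathrm{aff}\,G$ to the hyperplane $H_i:=\{z\in\mathrm{aff}\,G\mid z_i=0\}$.

Suppose that $y$ is generic and that $\varphi$ satisfies the hypothesis of Lemma 6. Then $y^+$ is generic in $H_i$. So the only coordinates that vanish at $y^+$ are those that vanish on all of $H_i$. The step is therefore regular, and it ends at a generic point of the affine hull of the facet.

**Theorem 18** *Let $Q$ be bounded and of dimension $k\ge1$. Let $z^0>0$ be generic in its affine hull, and let $\delta>0$.*

1. *For any positive rational barrier parameters $\mu_0,\ldots,\mu_k$ and any $t\in Q$, there are stepsizes in (16) with $\|z^{k+1}-t\|\le\delta$.*
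2. *Suppose that $g^tz$ is constant on no edge of $Q$. Then decreasing barrier parameters and stepsizes can be chosen so that $g^tz$ decreases in every step, and is within $\delta$ of its minimum after at most $k+1$ steps.*

**Proof**
Let $G$ be a face of positive dimension, and let $z_i$ be nonconstant on $G$. Choose a vertex $w$ of $G$ with $w_i>0$, and a relative interior point $p$ of $G$ with $p_i\ne w_i$. Apply (17), with $G$ in place of $Q$, to $y=w+\sigma(p-w)$. It shows that $\Delta_i$ is not identically zero, and that
$$\varphi(y)\to w-\frac{w_i}{p_i-w_i}(p-w).$$
The limit is the central projection of $p$ from $w$ onto $H_i$. As $p$ varies, these limits fill an open subset of $H_i$. So Lemma 6 applies.

At a generic relative interior point of $G$ we therefore have $\Delta\ne0$. Since $G$ is bounded, the boundary step exists, and by the criterion above it is regular. Thus $k$ regular boundary steps lead from $z^0$ to a vertex $y^k$. This vertex does not depend on $t$.

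For part 1 we may assume that $t>0$. The constant family $z^0$ approaches $z^0$ along $t$, since $J$ is empty. Applying Lemma 17 a total of $k$ times gives iterates $z^k$ that approach $y^k$ along $t$, with some parameter $\sigma$. By (17), the stepsize $1/(\sigma\mu_k)$ then gives
$$z^{k+1}\to y^k+(t-y^k)=t.$$

For part 2, let $\Pi^G$ be the projector belonging to $G$. In the coordinates $R$,
$$g^t\Delta=\mu(Yg)^t\Pi^Ge-\|\Pi^GYg\|^2.$$
The objective is nonconstant on $G$, so this is negative for small $\mu$. Choose the $\mu_l$ in turn to be small, rational and decreasing. The objective then decreases strictly in each boundary step. For small $\sigma$, it also decreases in each of the first $k$ actual steps.

If $y^k$ is optimal, stop after $k$ steps. Otherwise use a positive $t$ whose objective value is less than $g^ty^k$ and is within $\delta/2$ of the minimum. □

Karmarkar's algorithm applies to the problem
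$$\min_z\ g^tz\quad s.t.\quad Bz=0,\quad e^tz=1,\quad z\ge0, \tag{19}$$
which is assumed to have a positive feasible point and minimum value zero. Let $p$ be the projection of $Zg$ onto $\{h\mid BZh=0,\ e^th=0\}$. The next iterate is $Z(e-\alpha p)$, normalized to have sum 1. We allow any $\alpha>0$ that keeps this point positive.

As is well known (see [Bayer & Lagarias, 1989]), this is affine scaling on the cone $Q=\{z\ge0\mid Bz=0\}$, up to normalization. Indeed, take $\mu=0$ in (16). Since $e\in Z^{-1}L$, we have $e^td=-g^tz$ and $p=-d-(g^tz/n)e$. So $e-\alpha p$ is a positive multiple of $e+\lambda d$, where
$$\lambda=\frac{\alpha}{1+\alpha g^tz/n}.$$
Conversely, $e+\lambda d>0$ implies $\lambda g^tz<n$, so every admissible $\lambda$ comes from some $\alpha>0$. Rescaling $z$ merely rescales $\lambda$. We may therefore omit the normalization.

**Theorem 19** *Let the feasible polytope of (19) have dimension $k$. From almost every positive feasible point, and for every $\delta>0$, Karmarkar's algorithm with suitable stepsizes reaches objective value at most $\delta$ in at most $k+1$ steps.*

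**Proof**
Almost every feasible point has a positive multiple that is generic in $L$, and we start there. Let $y$ be a generic relative interior point of a nonzero face $G$ of the cone, and suppose that $g^ty>0$. Then $e^td^G(y)=-g^ty<0$, so the boundary step exists. Let it annihilate coordinate $i$. We check the hypothesis of Lemma 6 for the map (18), working in the coordinates $R$.

Let the $\ell$ columns of $U$ be a basis of $L^G$. Then
$$\Delta=-U(U^tY^{-2}U)^{-1}U^tg.$$
The Cauchy-Binet formula for the adjugate shows that $\Delta$ is a negative multiple of
$$\sum_{|S|=\ell-1}\Big(\prod_{j\in S}y_j^{-2}\Big)(g^tw^S)\,w^S. \tag{20}$$
Here $w^S$ is $U$ times the cofactor vector of the rows $S$ of $U$. If $w^S\ne0$, it spans the line in $L^G$ on which the coordinates in $S$ vanish.

Since $\Delta_i\ne0$, some $w=w^S$ has $w_i\ne0$ and $g^tw\ne0$. Take $h\in L^G$ with no zero entry, and evaluate (20) at $w+\sigma h$. This point need not be positive, since we are only evaluating a rational map.

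The nonzero terms for which $w$ vanishes on $S$ are positive multiples of $(g^tw)w$, and have order $\sigma^{-2(\ell-1)}$. All other terms are smaller by a factor $O(\sigma^2)$. Hence $\Delta/\Delta_i=w/w_i+O(\sigma^2)$, and
$$\sigma^{-1}\varphi(w+\sigma h)\to h-(h_i/w_i)w.$$
The map $\varphi$ is homogeneous of degree one, and these limits are dense in $H_i$. So Lemma 6 applies, and the boundary step is regular.

The cone has dimension $k+1$. Thus, after at most $k+1$ regular boundary steps, we reach either a nonzero point $y$ with $g^ty=0$ or the origin. Choose a positive $t$ that is feasible for (19) and has $g^tt<\delta$. Follow the boundary steps along $t$, using Lemma 17. In the first case, the normalized iterate tends to the optimal point $y/e^ty$. In the second case $z/\sigma\to t$, so the normalized iterate tends to $t$. □

The bound of Theorem 19 is within one step of the best possible, and that of Theorem 18 has the right order.

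**Theorem 20**

1. *For every $k$ there is a problem (19) of dimension $k$ on which, from almost every starting point, Karmarkar's algorithm needs at least $k$ steps to reach objective value $\delta$, for all sufficiently small $\delta$ and all stepsizes.*
2. *For every even $k$ there is a linear program on a $k$-dimensional box on which, from almost every starting point, the Newton barrier method needs at least $(k-2)/4$ steps to reach sufficiently high accuracy, for all barrier parameters and stepsizes.*

**Proof**

1. Minimize $z_1+\dots+z_k$ on the simplex with coordinates $z_0,\ldots,z_k$. Scale so that $z_0=1$. A step is then
$$z_j\mapsto z_j(1-\lambda z_j)\quad(j\ge1),\qquad0<\lambda<1/\max_{j\ge1}z_j.$$
For almost every start, $z_1^0,\ldots,z_k^0$ are algebraically independent.

   Suppose that the objective tends to zero along a sequence of schedules with $N$ steps. Let $l\le N$ be the least index for which $\max_{j\ge1}z_j^l$ has lower limit zero. Then $\lambda_0,\ldots,\lambda_{l-1}$ are bounded. Pass to a subsequence on which they converge and that maximum tends to zero.

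   The composition of the $l$ limiting maps is a polynomial with derivative 1 at zero, and it vanishes at $z_1^0,\ldots,z_k^0$. Its coefficients lie in a field of transcendence degree at most $l$. Hence $k\le l\le N$.

2. Maximize $b^tu$ on $[-1,1]^k$, where the $b_j$ are algebraically independent and half of them have each sign. The iteration splits into $k$ blocks with data $(b_j,u_j^0)$, and the optimal $u_j$ is $\pm1$. Repeat the proof of Theorem 12, with $2N$ parameters and the polynomials $G^*-H^*$ and $G^*+H^*$. It gives $k/2\le2N+1$. □

## 6 Summary

For linear programs with a nonempty bounded dual region and for almost every starting point, the best IDLN schedule needs $\Theta(n)$ steps in the worst case, independently of the data and the accuracy. Confining the steps to a fixed neighborhood of the penalty minimizers raises the worst case to $2^{\Omega(n)}$, even with complete freedom in both parameters. The Newton barrier method and Karmarkar's algorithm obey linear bounds of the same kind on polytopes. For these three methods, a superlinear lower bound in the dimension must therefore restrict the choice of parameters or stepsizes, or use exceptional starting points.

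Our schedules use knowledge of the solution, and the theorems exclude a set of starting points of measure zero. We have not settled whether IDLN has polynomially short schedules from almost every starting point when all stepsizes are at most 1. We also leave open the corresponding questions for primal-dual directions and for pure affine scaling on a polytope.
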